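# Global Convergence of Second-order Dynamics with Time-varying Damping in Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy heavy ball method is known to train an infinitely wide two-layer network to global optimality. The available results require a constant damping coefficient, and Krichene, Caluya and Halder conjectured that the guarantee extends to Nesterov's method, whose damping vanishes. We prove this, and determine which damping schedules converge. For a monotone or slowly varying damping $\gamma_t$ at fixed temperature, the free energy tends to its infimum from every initial condition if and only if $\tau(t)=\int_0^t\min(\gamma_s,1/\gamma_s)\,ds$ diverges. The result covers networks with weight decay, unbounded output weights and any of the usual activations, including ReLU. Under a growth condition on the limiting potential, which always holds for bounded activations, the free energy gap is $O(e^{-c\tau(t)})$. This is exponential for the heavy ball method. It is polynomial for Nesterov's method, for which we rule out any superpolynomial guarantee. The main tool is a space-time logarithmic Sobolev inequality that requires no second derivative of the potential.

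## 1 Introduction

A wide two-layer network can be described by the distribution of its neurons, and its risk is a convex functional of that distribution. This has led to global convergence guarantees for gradient flow [8, 21]. Krichene, Caluya and Halder [17] obtained such a guarantee for dynamics with momentum. Their main theorem states that the mean field limit of the noisy heavy ball method converges in $L^1$ to the minimizer of a free energy, when the interaction potential is bounded. Kazeykina, Ren, Tan and Yang [16] proved a related result for smooth energies. Chen, Lin, Ren and Wang [6] then proved exponential convergence, assuming a globally Lipschitz force and a uniform logarithmic Sobolev inequality. Their application is to networks with smooth bounded activations and truncated output weights. Discretizations are studied in [11]. Recently Monmarché [22], building on Lu [20], obtained accelerated rates under displacement convexity, which network risks do not have in general.

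These results on momentum all concern a constant damping coefficient. The continuous-time form of Nesterov's method has damping $\alpha/t$ [26], and its convergence in this setting was left as a conjecture in [17, Section 6]. As the damping vanishes, the dynamics approaches a nonlinear Hamiltonian flow, which conserves the free energy, while the interaction between neurons does not weaken. This paper treats time-varying damping. The method also removes the smoothness and truncation assumptions, so the results are new for constant damping as well.

### 1.1 Two-layer neural networks

We use the setting of [17]. Let $\mathcal F$ be a separable Hilbert space. A neuron with parameter $\theta\in\mathbb R^d$ computes $\Psi(\theta)\in\mathcal F$. The main example is $\theta=(a,b)\in\mathbb R^{d-1}\times\mathbb R$ and $\Psi(\theta)(x)=b\,s(a\cdot x)$, with activation $s$. A distribution $\mu$ of neurons computes $\psi_\mu=\langle\Psi,\mu\rangle$. Given a convex risk $R$ and a regularizer $g$, the objective is

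$$F(\mu)=R(\psi_\mu)+\langle g,\mu\rangle. \tag{1}$$

For $\xi\in\mathcal F$, define the potential

$$U_\xi(\theta)=g(\theta)+\langle \xi,\Psi(\theta)\rangle_{\mathcal F}. \tag{2}$$

The differential $F'(\mu)$ is $U_\xi$ with $\xi=R'(\psi_\mu)$. We call this $\xi$ the residual.

### 1.2 Damping and the time scale of convergence

We first describe the argument informally. The free energy decreases at the rate $\gamma_tI_t$, where $I_t$ measures how far the velocities are from Gaussian. The same quantity bounds the speed of the residual, with no factor of $\gamma_t$. On a time interval of length one, we can therefore freeze the potential and regard the dynamics as a linear Hamiltonian flow with a control. The control accounts for the damping, the noise and the motion of the potential, and its cost is of order $\int(1+\gamma_t^2)I_t\,dt$.

A path of small cost must be close to the Gibbs distribution of the frozen potential, and convex duality then certifies that it is nearly optimal. The ratio of dissipation to cost is $\gamma_t/(1+\gamma_t^2)$. Progress is thus measured by the clock

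$$\tau(t)=\int_0^t\min(\gamma_s,1/\gamma_s)\,ds. \tag{3}$$

### 1.3 Summary of contributions

Section 2 defines the dynamics. Section 3 studies the free energy and states the functional inequality behind the rates (Proposition 3). Section 4 contains the main results. Theorem 1 shows that $\tau(\infty)=\infty$ is necessary and sufficient for global convergence. Theorem 2 extends the $L^1$ convergence of [17] to time-varying damping, without any homogeneity assumption. Theorem 3 gives the rate $e^{-c\tau(t)}$, and a lower bound of the same form. Section 5 verifies the assumptions for standard networks. Most proofs are in the appendix.

**Notation.** We write $z=(\theta,r)\in\mathbb R^{2d}$ for position and velocity, $\langle u,\rho\rangle=\int u\,d\rho$, and $\|\cdot\|$ for the norm of $\mathcal F$ and the associated operator norm. Measures are identified with their densities. For a distribution $\rho$ on $\mathbb R^{2d}$, $F(\rho)$ and $\psi_\rho$ refer to its $\theta$ marginal. We set $H(\rho)=\int\rho\log\rho$ and $E_0=g+|r|^2/2$. The set of probability densities with $\langle E_0,\rho\rangle<\infty$ is $\mathcal K$. Relative entropy is $\mathrm{KL}$, and $R^*$ is the convex conjugate of $R$. Constants $c,C>0$ may change from line to line.

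## 2 Mean field dynamics with time-varying damping

### 2.1 Assumptions

The following assumptions hold throughout.

- **(A1)** $R:\mathcal F\to\mathbb R_+$ is convex, and $R'$ is $L$-Lipschitz.
- **(A2)** $\Psi$ and $g\ge0$ are locally Lipschitz, and $\|\Psi\|+\|D\Psi\|^2+|\nabla g|^2\le C(1+g)$ a.e. The regularizer is confining: $g\to\infty$ at infinity, and $e^{-ag}$ is integrable for all $a>0$.
- **(A3)** $\gamma:[0,\infty)\to(0,\infty)$ is Borel, and $\gamma$ and $1/\gamma$ are locally bounded. Either $\gamma$ is monotone, in which case we set $K=1$, or $\gamma_s\le K\gamma_t$ whenever $|s-t|\le1$.

The derivatives exist a.e. by Rademacher's theorem, and we fix Borel versions of them. Each theorem also uses one of two conditions as $|\theta|\to\infty$.

- **(H)** *Asymptotic homogeneity.* For some $q>0$, $\ |\theta\cdot\nabla g-qg|+\|D\Psi(\theta)\theta-q\Psi\|=o(g)$ outside a null set.
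- **(D)** *Dominant regularizer.* $\|\Psi\|=o(g)$.

We call $g$ *quadratic* if $g\ge c|\theta|^2-C$. Unlike [17], we require $R'$ to be Lipschitz and place the growth conditions on $\Psi$ instead of $F'$. Neither the interaction potential nor the force has to be bounded, and the force may be discontinuous.

### 2.2 Second-order dynamics

Fix an inverse temperature $\beta>0$. A typical neuron follows

$$d\theta_t=r_t\,dt,\qquad dr_t=-\big(\nabla U_{\xi_t}(\theta_t)+\gamma_tr_t\big)dt+\sqrt{2\gamma_t/\beta}\;dW_t, \tag{4}$$

where $\xi_t=R'(\psi_t)$ and $\psi_t=\mathbb E\,\Psi(\theta_t)$. The heavy ball dynamics of [17] has $\gamma_t\equiv\gamma$. Nesterov's method, with the origin of time shifted by one, has $\gamma_t=\alpha/(1+t)$. The law $\rho_t$ of $z_t$ satisfies, in the sense of distributions,

$$\partial_t\rho+r\cdot\nabla_\theta\rho-\nabla U_{\xi_t}\cdot\nabla_r\rho=\gamma_t\nabla_r\cdot(r\rho+\beta^{-1}\nabla_r\rho). \tag{5}$$

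**Existence and uniqueness of solutions.** By a *solution* we mean a weak solution of (4) with $\rho_0\in\mathcal K$, $H(\rho_0)<\infty$, and $\mathbb E\,E_0(z_t)$ locally bounded in $t$. The convergence results apply to every solution.

**Proposition 1.** *If $H(\rho_0)<\infty$ and $\langle E_0^2,\rho_0\rangle<\infty$, there is a solution on $[0,\infty)$, and it is unique in law.*

### 2.3 The linear case

More is known when the potential is fixed. Without noise, the role of the condition $\int\gamma_t\,dt=\infty$ was identified by Cabot, Engler and Gadat [4]. With noise and constant damping, $L^2$ rates of order $\min(\gamma,1/\gamma)$ are classical, see [13]. Time-dependent friction appears in annealing [14, 23], and noisy versions of Nesterov's equation for convex potentials are studied in [3].

The closest work in method is that of Li and Lu. Following the space-time Poincaré inequalities of [1, 5], they introduced a space-time logarithmic Sobolev inequality for controlled kinetic paths. They proved it for smooth convex potentials [18], and for smooth semiconvex potentials whose negative curvature is smaller than their Talagrand constant [19]. We use their formulation. The potentials (2) of a network generally have no lower Hessian bound, so we need a different proof.

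## 3 Variations of the free energy over unit intervals

As in [17], the Lyapunov functional is the free energy

$$\mathcal E(\rho)=F(\rho)+\tfrac12\langle|r|^2,\rho\rangle+\beta^{-1}H(\rho),\qquad \mathcal E^\star=\inf_{\mathcal K}\mathcal E. \tag{6}$$

The process $(\theta_{\sqrt\beta t},\sqrt\beta\,r_{\sqrt\beta t})$ solves (4) at temperature one, with objective $\beta F$ and damping $\sqrt\beta\,\gamma_{\sqrt\beta t}$. This rescaling preserves the assumptions and the integral of $\gamma$, and changes $\tau$ by a bounded factor. We therefore take $\beta=1$ in this section and in all proofs except that of Corollary 1.

**Proposition 2.** *Along any solution, $\rho_t\in\mathcal K$ for all $t$. With $p=r+\nabla_r\log\rho_t$ and $I_t=\langle|p|^2,\rho_t\rangle$,*

$$\mathcal E(\rho_s)-\mathcal E(\rho_t)=\int_s^t\gamma_uI_u\,du,\qquad 0\le s\le t. \tag{7}$$

*For $t\ge s$, the quantities $\langle E_0,\rho_t\rangle$, $\int\rho_t|\log\rho_t|$ and $\|\xi_t\|$ are bounded in terms of $R,\Psi,g$ and an upper bound on $\mathcal E(\rho_s)$. Moreover $\dot\psi_t=\langle D\Psi\,r,\rho_t\rangle$ for a.e. $t$.*

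The identity (7) is known for smooth energies and constant damping [16, 17]. Appendix A proves it under our assumptions.

For a locally Lipschitz potential $U$, let

$$\mathsf Y=\partial_t+r\cdot\nabla_\theta,\qquad \mathsf T=\mathsf Y-\nabla U\cdot\nabla_r.$$

A *controlled path* for $U$ is a family of probability densities $(f_t)_{0<t<1}$, with $\nabla_rf=f(p-r)$, together with a vector field $w$ such that

$$\mathsf Tf+\nabla_r\cdot(fw)=0,\qquad \mathcal D:=\int_0^1\!\!\int(|p|^2+|w|^2)f<\infty. \tag{8}$$

We call $\mathcal D$ its cost. For a solution and an integer $k\ge0$, set

$$D_k=\int_k^{k+1}(1+\gamma_t^2)I_t\,dt,\qquad \tau_k=\inf_{[k,k+1]}\min(\gamma,1/\gamma).$$

**Lemma 1.** *The family $f_t=\rho_{k+t}$ is a controlled path for $U_{\xi_k}$, and*

$$\mathcal D+\sup_{k\le t\le k+1}\|\psi_t-\psi_k\|^2\le CD_k, \tag{9}$$

$$\mathcal E(\rho_k)-\mathcal E(\rho_{k+1})\ge\tfrac12\tau_kD_k. \tag{10}$$

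*The constant depends only on $R,\Psi,g$ and an upper bound on $\mathcal E(\rho_k)$.*

*Proof.* Since $\int\nabla_r\rho_t\,dr=0$, we have $\dot\psi_t=\langle D\Psi\,p,\rho_t\rangle$. By (A2) and Proposition 2, $\|\dot\psi_t\|^2\le CI_t$. This bounds the second term in (9), and gives $\|\xi_t-\xi_k\|^2\le CD_k$. Equation (5) is (8) with

$$w=-\gamma_tp-\nabla(U_{\xi_t}-U_{\xi_k}).$$

Since $|w|^2\le2\gamma_t^2|p|^2+C\|\xi_t-\xi_k\|^2(1+g)$, (9) follows. Inequality (10) follows from (7) and $\gamma/(1+\gamma^2)\ge\frac12\min(\gamma,1/\gamma)$. ∎

Assumption (A3) relates the numbers $\tau_k$ to the clock. For every set $N$ of nonnegative integers,

$$\sum_{k\in N}\big(\tau(k+1)-\tau(k)\big)\le K\sum_{k\in N}\tau_k+2. \tag{11}$$

In the monotone case this holds because $\min(\gamma,1/\gamma)$ has total variation at most $2$. In the other case it holds term by term.

The next result bounds the distance to equilibrium by the cost.

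**Proposition 3.** *Let $U$ be locally Lipschitz, and suppose that for some $\Lambda\ge1$, a.e.,*

$$|\nabla U|\le\Lambda(1+|\theta|),\qquad \theta\cdot\nabla U\ge|\theta|^2/\Lambda-\Lambda. \tag{12}$$

*Let $\pi\propto e^{-U-|r|^2/2}$. For every $M$ there is $C=C(d,\Lambda,M)$ such that every controlled path with $S:=\int_0^1\mathrm{KL}(f_t\|\pi)\,dt\le M$ satisfies $S\le C\mathcal D$.*

## 4 Limiting distribution and global convergence

When $\Psi$ grows as fast as $g$, the map $\rho\mapsto\psi_\rho$ is not weakly continuous on sublevel sets of $\mathcal E$, and the fixed point argument of [17] is unavailable. We identify the limit by duality, in the spirit of the first-order analyses [7, 24]. Define

$$Z(\xi)=\int e^{-\beta(U_\xi+|r|^2/2)},\qquad \pi_\xi=\frac{e^{-\beta(U_\xi+|r|^2/2)}}{Z(\xi)},\qquad \mathcal J(\xi)=-R^*(\xi)-\beta^{-1}\log Z(\xi).$$

If $\rho\in\mathcal K$ and $\mathcal J(\xi)>-\infty$, expanding the relative entropy gives

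$$\mathcal E(\rho)-\mathcal J(\xi)=\beta^{-1}\mathrm{KL}(\rho\|\pi_\xi)+\big[R(\psi_\rho)+R^*(\xi)-\langle\xi,\psi_\rho\rangle_{\mathcal F}\big]. \tag{13}$$

The bracket is at least $\|R'(\psi_\rho)-\xi\|^2/(2L)$, as one sees by evaluating the supremum defining $R^*$ at $\psi_\rho+(\xi-R'(\psi_\rho))/L$. In particular $\mathcal J\le\mathcal E^\star$.

**Proposition 4.** *Under (H) or (D), there is a unique $\xi^\star$ with $\mathcal J(\xi^\star)=\mathcal E^\star$. With $\rho^\star=\pi_{\xi^\star}$, every $\rho\in\mathcal K$ satisfies*

$$\beta^{-1}\mathrm{KL}(\rho\|\rho^\star)+\tfrac1{2L}\|R'(\psi_\rho)-\xi^\star\|^2\le\mathcal E(\rho)-\mathcal E^\star. \tag{14}$$

Convergence of the free energy therefore implies convergence of the residual, and convergence to $\rho^\star$ in relative entropy and in $L^1$. If $\mathcal E$ has a minimizer, it is $\rho^\star$. Our main theorem does not need a minimizer to exist.

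**Theorem 1.** *Assume (H), and let $g$ be quadratic. The following are equivalent.*

1. *$\displaystyle\int_0^\infty\min(\gamma_t,1/\gamma_t)\,dt=\infty$.*
2. *Every solution, started at any time $t_0\ge0$, satisfies $\mathcal E(\rho_t)\to\mathcal E^\star$.*

*If $g$ is not quadratic, the equivalence still holds for non-increasing $\gamma$ and solutions whose initial law has a finite second moment.*

Both versions apply to Nesterov's method, for every $\alpha>0$. Without homogeneity, we obtain convergence outside a set of times that is negligible for the clock.

**Theorem 2.** *Assume (D). Then $\rho^\star$ is the unique minimizer of $\mathcal E$. For every solution and every $\varepsilon>0$, the set $\{t:\|\rho_t-\rho^\star\|_1>\varepsilon\}$ is contained in a union $B$ of intervals $[k,k+1]$ with*

$$\int_B\min(\gamma_t,1/\gamma_t)\,dt<\infty.$$

If $\gamma$ and $1/\gamma$ are bounded, then $B$ is bounded, and $\rho_t\to\rho^\star$ in $L^1$. For constant damping this is the conclusion of [17, Theorem 3]. We now turn to rates.

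**Theorem 3.** *Assume (H), let $g$ be quadratic, and suppose that*

$$\liminf_{|\theta|\to\infty}U_{\xi^\star}(\theta)/|\theta|^2>0, \tag{15}$$

*which is automatic under (D).*

1. *There is $c>0$, depending only on $R,\Psi,g,\beta$ and $K$, such that every solution satisfies*
$$\mathcal E(\rho_t)-\mathcal E^\star\le Ce^{-c\,\tau(t)},\qquad t\ge0,$$
*with $C$ depending on the solution.*
2. *If $\gamma_t\ge\alpha/(1+t)$ for some $\alpha>0$, there is a solution for which*
$$\limsup_{t\to\infty}\;e^{A\int_0^t\gamma_s ds}\,\big(\mathcal E(\rho_t)-\mathcal E^\star\big)>0,\qquad A=\max(36,3/\alpha).$$

For bounded $\gamma$, the integral $\int_0^t\gamma$ is comparable to $\tau(t)$. For bounded schedules with $\gamma_t\ge\alpha/(1+t)$, the rate in part 1 is therefore optimal up to the value of $c$, for every problem that the theorem covers.

Finally, the argument of [17, Theorem 4] and [21] turns these statements into a guarantee for the objective.

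**Corollary 1.** *There is $C$, depending only on $R,\Psi,g$, such that if $\beta\ge2$ and $\mathcal E(\rho_t)\to\mathcal E^\star$, then*

$$\limsup_{t\to\infty}F(\rho_t)\le\inf_\mu F(\mu)+C\,\frac{\log\beta}{\beta}.$$

## 5 Application to standard networks

Let $\mathcal F$ be the $L^2$ space of a data distribution on pairs $(x,y)$, with $\mathbb E|x|^2<\infty$. Let $R(\psi)=\mathbb E\,\ell(\psi,y)$, where $\ell\ge0$ is convex in its first argument with a uniformly Lipschitz derivative $\ell'$, and $R(0)<\infty$. The square and logistic losses are examples.

**Proposition 5.** *Let $\Psi(a,b)(x)=b\,s(a\cdot x)$ and $g=\lambda|\theta|^2/2$ with $\lambda>0$. Suppose that $s$ is Lipschitz and $s'$ has limits at $\pm\infty$. Then (A1), (A2) and (H) hold. Condition (15) holds for all $\lambda,\beta>0$ in each of these cases:*

1. *$s$ is bounded;*
2. *$s$ is the ReLU, $x$ has a bounded and compactly supported density, and $\ell'(0,y)$ is bounded.*

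Theorem 1 thus applies to sigmoid, tanh, ReLU, leaky ReLU, softplus and GELU networks, on finite samples or on a population. In cases 1 and 2, the results read as follows.

| Damping $\gamma_t$ | Free energy gap |
|---|---|
| constant (heavy ball) | $O(e^{-c't})$ |
| $\alpha(1+t)^\nu$, $-1<\nu<1$ | $O(\exp(-c't^{1-\lvert\nu\rvert}))$ |
| $\alpha/(1+t)$ (Nesterov) | $O(t^{-c\alpha})$, and not always $o(t^{-\max(36\alpha,3)})$ |
| $\alpha(1+t)^\nu$, $\lvert\nu\rvert>1$ | does not always tend to $0$ |

The networks of [6] have bounded Lipschitz features and weight decay, so they satisfy (H) and (D), and all three theorems apply. The regularizer $g=\lambda|\theta|$ suggested in [17] satisfies (D) for bounded Lipschitz features. For the features $\tanh(b)\,s(a\cdot x)$ with $s$ the sigmoid, it also satisfies (H) with $q=1$, so Nesterov's method converges in that setting too.

## 6 Concluding remarks

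We have characterized the monotone and slowly varying damping schedules for which noisy second-order training converges globally. Nesterov's schedule is among them. At a fixed temperature, however, its worst-case rate is polynomial, while that of the heavy ball method is exponential.

Several questions remain. We have not tracked the dependence of $c$ on $d$ and $\beta$, and we claim no acceleration over first-order dynamics. For ReLU networks on a finite sample we prove convergence, but a rate only when (15) holds. Our results also concern the mean field equation, and estimates at finite width that are uniform in time would require further work.

## A Solutions and their free energy

We begin with two tools. The inequality $u\log^-u\le vu+e^{-v}$, for $u,v\ge0$, gives

$$\int\rho\log^-\rho\le a\langle E_0,\rho\rangle+\int e^{-aE_0},\qquad a>0. \tag{16}$$

Also, $H$ is lower semicontinuous along weakly convergent sequences with bounded $\langle E_0,\cdot\rangle$. This follows from lower semicontinuity of the entropy relative to the normalized density $e^{-aE_0}$, on letting $a\to0$.

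Next, fix a smooth compactly supported probability density $\eta$. Let $G^\epsilon_t$ be the convolution in $z$ of $G_t$ with $\epsilon^{-2d}\eta((\theta-tr)/\epsilon,r/\epsilon)$. This kernel is annihilated by $\mathsf Y$, so the convolution commutes with both $\mathsf Y$ and $\nabla_r$. By Cauchy–Schwarz,

$$|(fv)^\epsilon|^2/f^\epsilon\le(f|v|^2)^\epsilon \tag{17}$$

for $f\ge0$ and any vector field $v$. We will use dominated convergence with majorants that converge in $L^1$.

### A.1 Proof of Proposition 2

We adapt the usual Fisher information estimate for Fokker–Planck equations, see [2, Chapter 7]. Work on a bounded time interval, and let $v=-\nabla U_{\xi_t}-\gamma_tr$. By (A2), $\langle|v|^2,\rho_t\rangle$ is bounded. Since $\sqrt{1+g}$ is Lipschitz, $\langle E_0,\rho_t^\epsilon\rangle$ is bounded as well.

We have $\mathsf Y\rho^\epsilon=\gamma\Delta_r\rho^\epsilon-\nabla_r\cdot(\rho v)^\epsilon$, with an integrable right side. In the coordinates $(\theta-tr,r)$, the operator $\mathsf Y$ is $\partial_t$. Multiply by the bounded function $1+\log(\rho^\epsilon+a)$ and integrate. With $\Gamma_a(u)=(u+a)\log(u+a)-a\log a$, we obtain

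$$\int\Gamma_a(\rho_t^\epsilon)-\int\Gamma_a(\rho_s^\epsilon)=\int_s^t\!\!\int\frac{(\rho v)^\epsilon\cdot\nabla_r\rho^\epsilon-\gamma|\nabla_r\rho^\epsilon|^2}{\rho^\epsilon+a}. \tag{18}$$

As $a\downarrow0$, $\Gamma_a(u)$ decreases to $u\log u$. Young's inequality, (17), and Jensen's inequality $H(\rho_0^\epsilon)\le H(\rho_0)$ give

$$H(\rho_t^\epsilon)+\frac12\int_0^t\!\!\int\gamma\frac{|\nabla_r\rho^\epsilon|^2}{\rho^\epsilon}\le H(\rho_0)+\int_0^t\frac{\langle|v|^2,\rho_u\rangle}{2\gamma_u}\,du.$$

By (16) and lower semicontinuity, each $\rho_t$ is a density of finite entropy, and $\nabla_r\sqrt\rho$ is square integrable in $(t,z)$. Jensen's inequality and lower semicontinuity give $H(\rho_t^\epsilon)\to H(\rho_t)$.

Now let $a\to0$ and then $\epsilon\to0$ in (18), using (17) for domination. The term containing $\nabla U_{\xi_t}$ vanishes, because $\int\nabla_r\rho\,dr=0$. Since $\nabla_r\rho=\rho(p-r)$,

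$$\frac d{dt}H(\rho_t)=-\gamma_t\langle p\cdot(p-r),\rho_t\rangle.$$

The paths of $\theta_t$ are $C^1$. For each $t$, the point $\theta_t$ is almost surely a point of differentiability of $\Psi$ and $g$. Hence $\dot\psi_t=\langle D\Psi\,r,\rho_t\rangle$ and $\frac d{dt}F(\rho_t)=\langle r\cdot\nabla U_{\xi_t},\rho_t\rangle$. Let $\mathcal H_t=F(\rho_t)+\frac12\langle|r|^2,\rho_t\rangle$. Itô's formula and integration by parts give

$$\dot{\mathcal H}_t=\gamma_t\big(d-\langle|r|^2,\rho_t\rangle\big),\qquad \langle|r|^2,\rho_t\rangle-d=\langle r\cdot p,\rho_t\rangle. \tag{19}$$

Adding the derivatives of $H$ and $\mathcal H$ proves (7). Finally, (16) with $a=1/2$ gives

$$\mathcal E(\rho_t)\ge\tfrac12\mathcal H_t+\int\rho_t\log^+\rho_t-C, \tag{20}$$

and (A1) gives $\|R'\|^2\le2LR$. The stated bounds follow. ∎

### A.2 Proof of Proposition 1

Fix $T$, $M$ and a continuous path $\xi:[0,T]\to\mathcal F$ with $\|\xi_t\|\le M$. For this prescribed path, the drift in (4) is Borel, has linear growth, and is bounded by $C\sqrt{1+E_0}$. Regard $\theta$ as a functional of the path of $r$. Girsanov's theorem gives a weak solution, unique in law [15, Section 5.3.B]. Its law is equivalent to that of the process without force or friction, so its marginals $\rho^\xi_t$ have densities. Gronwall's lemma applied to $\sqrt{1+g(\theta_t)}+|r_t|$ gives $\mathbb E\sup_{t\le T}E_0(z_t)^2\le C$.

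For two such paths, Cauchy–Schwarz and Girsanov's formula give

$$\|\langle\Psi,\rho_t^\xi-\rho_t^{\xi'}\rangle\|^2\le C\int\Big(\sqrt{\rho_t^\xi}-\sqrt{\rho_t^{\xi'}}\Big)^2\le C\,\mathrm{KL}(\rho_t^\xi\|\rho_t^{\xi'})\le C\int_0^t\|\xi_u-\xi'_u\|^2du.$$

Let $\Pi$ be the projection onto the ball of radius $M$ in $\mathcal F$. An iterate of the map $\xi\mapsto\Pi R'(\langle\Psi,\rho^\xi\rangle)$ is then a contraction, so this map has a unique fixed point.

As long as the projection is inactive, (19) gives $\|\xi_t\|^2\le2L(\mathcal H_0+d\int_0^T\gamma)$. If $M^2$ exceeds this bound, the projection is never active, and the fixed point gives a solution. Every solution obeys the same bound, so it coincides in law with this one. ∎

## B Estimates for controlled paths

Throughout this appendix, $(f,w)$ is a controlled path for $U$. Unmarked integrals are over $(0,1)\times\mathbb R^{2d}$.

### B.1 A chain rule

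The first lemma is a renormalization property in the sense of [10].

**Lemma 2.** *Let $\sigma$ be either $1$ or a positive multiple of $e^{-U-|r|^2/2}$, and let $h=f/\sigma$. Let $\Gamma\in C^2([0,\infty))$, with $\Gamma'(u)$ and $u\Gamma''(u)$ bounded. Then*

$$\mathsf T\big(\sigma\Gamma(h)\big)=-\nabla_r\cdot\big(\Gamma'(h)fw\big)+\Gamma''(h)\,fw\cdot\nabla_rh \tag{21}$$

*against compactly supported Lipschitz test functions. For the second choice of $\sigma$, $\nabla_rh=hp$.*

*Proof.* Apply the convolution of Appendix A, followed by a mollification in time. The combined operation still commutes with $\mathsf Y$ and $\nabla_r$, and satisfies (17). Hence $\mathsf Tf^\epsilon=-\nabla_r\cdot G_\epsilon$ a.e., where

$$G_\epsilon=\big(f(w-\nabla U)\big)^\epsilon+f^\epsilon\nabla U\longrightarrow fw\quad\text{in }L^1_{\rm loc}.$$

Since $\mathsf T\sigma=0$, the chain rule for Lipschitz functions gives (21) with $f^\epsilon$ and $G_\epsilon$ in place of $f$ and $fw$. On a compact set, (17) bounds its last term by $C\big(f(1+|w|^2+|p|^2)\big)^\epsilon$. This majorant converges in $L^1$, and its limit vanishes on $\{f=0\}$. Every term therefore passes to the limit.

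The identity has the form $\operatorname{div}G=G_0$ with $G,G_0\in L^1_{\rm loc}$, so it extends to Lipschitz test functions. ∎

### B.2 A local Poincaré inequality

The next proof uses the divergence equation, as in [1, 5, 9]. We apply it to a bounded function of $h$, which lets us handle a source term that is only integrable.

**Lemma 3.** *Let $\sigma$ be a positive multiple of $e^{-U-|r|^2/2}$, and let $u=(f-\sigma)/(f+\sigma)$. Let $Q=(0,1)\times B_\varrho\times B_\varrho$, where $B_\varrho\subset\mathbb R^d$ is the ball of radius $\varrho$. There is a constant $u_0\in[-1,1]$ such that*

$$\int_Q(u-u_0)^2\le C\mathcal D.$$

*Here $C$ depends only on $d$, $\varrho$ and a bound on $|\nabla U|+|\log\sigma|$ over $Q$.*

*Proof.* Write $u=\phi(h)$ with $\phi(h)=(h-1)/(h+1)$. Dividing (21) by $\sigma$ and using $\nabla_ru=h\phi'p$, we get $\mathsf Yu=\nabla_r\cdot G_1+G_2+G_3$, where

$$G_1=-h\phi'w,\qquad G_2=h\phi'\,(w\cdot r+p\cdot\nabla U),\qquad G_3=h^2\phi''\,w\cdot p.$$

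Both $(h\phi')^2$ and $h^2|\phi''|$ are at most $h$, and $h\le Cf$ on $Q$. With norms taken on $Q$,

$$\|\nabla_ru\|_2^2+\|G_1\|_2^2+\|G_2\|_2^2+\|G_3\|_1\le C\mathcal D.$$

Let $\bar u(t,\theta)$ be the average of $u$ over $r\in B_\varrho$. Let $u_0$ be the average of $\bar u$ over $\Omega=(0,1)\times B_\varrho$. The Poincaré inequality in $r$ gives $\|u-\bar u\|_2^2\le C\mathcal D$.

On a bounded convex domain, Bogovskiĭ's operator is a linear right inverse of the divergence. It is bounded from the mean-zero functions in $L^m$ to $W_0^{1,m}$, for every $1<m<\infty$ [12, Section III.3]. Using $m=2$, and $m=d+2$ with Morrey's inequality, we obtain a field $X=(X_0,\dots,X_d)\in W_0^{1,d+2}(\Omega)$ with

$$\operatorname{div}_{t,\theta}X=\bar u-u_0,\qquad\|X\|_{H^1}\le C\|\bar u-u_0\|_2,\qquad\|X\|_\infty\le C.$$

Put $r_0=1$. Choose $\zeta_0,\dots,\zeta_d\in C_c^\infty(B_\varrho)$ with $\int\zeta_ir_j\,dr=\delta_{ij}$, and set $\varphi=\sum_iX_i\zeta_i$. Then $\int\mathsf Y\varphi\,dr=\bar u-u_0$. The function $\varphi$ is a limit of smooth test functions, both uniformly and in $H^1$. Therefore

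$$\begin{aligned}\|\bar u-u_0\|_{L^2(\Omega)}^2&=\int_Q(\bar u-u)\mathsf Y\varphi+\int_Q\big(G_1\cdot\nabla_r\varphi-(G_2+G_3)\varphi\big)\\&\le C\sqrt{\mathcal D}\,\|\bar u-u_0\|_{L^2(\Omega)}+C\mathcal D.\end{aligned}$$

Young's inequality completes the proof. ∎

### B.3 A gain of integrability

We compare with the Kolmogorov equation, an idea due to Pascucci and Polidoro [25].

**Lemma 4.** *Let $\delta=1/(6d)$, $a\ge1$, and let $J\subset(0,1)$ be a compact interval. Then*

$$\int_{\{t\in J,\ f>4a\}}f^{1+\delta}\le C(d,J)\Big(\mathcal D+\int_{\{f>a\}}(1+|r|^2+|\nabla U|)f\Big)^{1+\delta}.$$

*Proof.* Call the quantity in parentheses $N$, and assume it is finite. Fix a convex $C^2$ function $\Gamma_1$ that vanishes on $[0,1]$ and equals $u-2$ for $u\ge3$. Let $\Gamma(u)=a\Gamma_1(u/a)$. Let $\chi\in C_c^\infty(0,1)$ equal $1$ on $J$. Lemma 2 with $\sigma=1$ gives

$$(\mathsf Y-\Delta_r)\big(\chi\Gamma(f)\big)=G_0+\nabla_r\cdot G_1,$$

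where

$$G_0=\chi'\Gamma(f)+\chi f^2\Gamma''(f)\,w\cdot(p-r),\qquad G_1=\chi\big(\Gamma(f)\nabla U-\Gamma'(f)f(w+p-r)\big).$$

Both terms vanish on $\{f\le a\}$, so $\|G_0\|_1+\|G_1\|_1\le CN$.

The semigroup $P_t$ of $\mathsf Y-\Delta_r$ has kernel

$$t^{-2d}\,\mathcal G\Big(\frac{\theta-\theta'-tr'}{t^{3/2}},\frac{r-r'}{t^{1/2}}\Big),$$

where $\mathcal G$ is a fixed nondegenerate Gaussian density. For $t\le1$, both $P_t$ and $P_t\nabla_r$ therefore map $L^1$ to $L^{1+\delta}$ with norm at most $Ct^{-1/2-2d\delta/(1+\delta)}$. This function of $t$ lies in $L^{1+\delta}(0,1)$, because $(1+\delta)/2+2d\delta\le11/12$.

Duhamel's formula holds for integrable solutions that vanish near $t=0$, as one sees by a Fourier transform in the coordinates $(\theta-tr,r)$. Young's convolution inequality in time then gives $\|\chi\Gamma(f)\|_{1+\delta}\le CN$. Finally, $f\le2\Gamma(f)$ on $\{f>4a\}$. ∎

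### B.4 Proof of Proposition 3

We may assume $\mathcal D\le1$, since otherwise $S\le M\mathcal D$. Constants depend only on $d,\Lambda,M$.

Add a constant to $U$ so that $\min U=1$, and let $E=U+|r|^2/2$. Integrating (12) along rays shows that $E$ is comparable to $1+|z|^2$. Thus $\pi=e^{-E}/Z$ with $|\log Z|\le C$. Let $h=f/\pi$ and $\Phi(h)=h\log h-h+1$, so that $S=\int\pi\Phi(h)$. With $J=[\frac14,\frac34]$, define

$$\mathcal A=\int_{\{t\in J\}}\frac{f\log^2h}{E},\qquad\mathcal B=\int_{\{t\in J\}}\frac{\pi\Phi(h)}{E}.$$

*Step 1: large values of $f$.* Let $a=\max(1,e/Z)$. On $\{f>a\}$ we have $\log h\ge E+1$, and hence $Ef\le\pi\Phi(h)$. Since $S+\mathcal D\le M+1$, Lemma 4 gives

$$\int_{\{t\in J,\ f>4a\}}f^{1+\delta}\le C(S+\mathcal D). \tag{22}$$

On $\{f>4a\}$, the integrand of $\mathcal A$ is at most $C(f^{1+\delta}+Ef)$. On $\{f\le4a\}$ we have $\log h\le CE$. There, the elementary inequality $h\log^2h\le C(1+\log^+h)\Phi(h)$ bounds the integrand by $C\pi\Phi(h)$. Therefore

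$$\mathcal A\le C(S+\mathcal D). \tag{23}$$

*Step 2: large values of the energy.* Fix a smooth $\chi\ge0$ supported in $J$, with $\int_0^1\chi=1$. By (12), there is $\kappa>0$ with $\theta\cdot\nabla U\ge\kappa E-C(1+|r|^2)$. Consider the bounded multiplier

$$\varphi=\chi(t)\frac{\theta\cdot r}{E}+\kappa\int_0^t(\chi(s)-1)\,ds,$$

which vanishes at $t=0$ and $t=1$. We have $\mathsf TE=0$ and $\mathsf T(\theta\cdot r)=|r|^2-\theta\cdot\nabla U$. Hence $\mathsf T\varphi$ is bounded, and

$$-\mathsf T\varphi\ge\kappa-C\chi\frac{1+|r|^2}{E}-\chi'\frac{\theta\cdot r}{E},\qquad|\nabla_r\varphi|\le\frac{C\chi}{\sqrt E}. \tag{24}$$

Testing (21) against $\varphi$, with $\Gamma=\Phi$, gives

$$-\int\pi\Phi(h)\,\mathsf T\varphi=\int fw\cdot(\log h\,\nabla_r\varphi+\varphi\,p)\le C\big(\sqrt{\mathcal A\mathcal D}+\mathcal D\big). \tag{25}$$

To justify this, first replace $\Phi$ by $\Phi_j$, where $\Phi_j(1)=\Phi_j'(1)=0$ and the functions $u\Phi_j''(u)\ge0$ are continuous, compactly supported in $(0,\infty)$, and increase to $1$. Multiply $\varphi$ by a cutoff $\zeta(E/n)$. This cutoff is annihilated by $\mathsf T$, and its $r$-gradient is $O(n^{-1/2})$, so it can be removed. A cutoff in time can also be removed, because $\varphi$ vanishes linearly at both endpoints. Finally let $j\to\infty$, using $0\le\Phi_j\le\Phi$, $|\Phi_j'|\le|\log|$ and $\mathcal A<\infty$.

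Now let $v$ be either $\chi r/E$ or $\chi'\theta/E$. Both fields are supported in $\{t\in J\}$ and satisfy $|v|\le C/\sqrt E$ and $|\nabla_r\cdot v|\le C/E$. Since $\nabla_r\pi=-r\pi$, integration by parts with the same truncations gives

$$\Big|\int\pi\Phi(h)\,r\cdot v\Big|=\Big|\int\pi\Phi(h)\,\nabla_r\cdot v+\int f\log h\;p\cdot v\Big|\le C\big(\mathcal B+\sqrt{\mathcal A\mathcal D}\big).$$

Together with (24) and (25), this yields $\kappa S\le C(\mathcal D+\mathcal B+\sqrt{\mathcal A\mathcal D})$. By (23) and Young's inequality,

$$S\le C(\mathcal D+\mathcal B). \tag{26}$$

*Step 3: the remaining bounded region.* For $m\ge4a$, let $G=\{E\le m,\ f\le m\}$. The set $\{E>m\}$ contributes at most $S/m$ to $\mathcal B$. On $\{f>m\}$ we have $\pi\Phi(h)/E\le Cf\log f\le Cm^{-\delta/2}f^{1+\delta}$. By (22),

$$\mathcal B\le\int_G\pi\Phi(h)+Cm^{-\delta/2}(S+\mathcal D). \tag{27}$$

The set $\{f>m\}$ has Lebesgue measure at most $1/m$, so $\int_{G^c}\pi\le C/m$. The entropy inequality gives $\int_{G^c}f\le(M+\log2)/\log(m/C)$ for large $m$. Thus

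$$\varepsilon_m:=\int_{G^c}(f+\pi)\le C/\log m.$$

Take $m$ large enough that $\varepsilon_m\le1$.

Let $u=(h-1)/(h+1)$. We use two elementary inequalities,

$$u^2(1+h)\le2\Phi(h),\qquad \Phi(h)\le Cu^2(1+\Phi(h)).$$

Since $\int u(f+\pi)=\int(f-\pi)=0$, the first one and Cauchy–Schwarz give

$$\Big|\int_Gu(f+\pi)\Big|=\Big|\int_{G^c}u(f+\pi)\Big|\le\sqrt{2S\varepsilon_m}.$$

Lemma 3 provides a constant $u_0$ with $\int_G(u-u_0)^2\le C_m\mathcal D$. On $G$, the functions $f$, $\pi$ and $h$ are bounded by $C_m$, and $\int_G(f+\pi)\ge1$. It follows that $u_0^2\le4\varepsilon_mS+C_m\mathcal D$. The second elementary inequality now gives

$$\int_G\pi\Phi(h)\le Cu_0^2(1+M)+C_m\mathcal D\le C\varepsilon_mS+C_m\mathcal D.$$

Combining this with (26) and (27), we obtain

$$S\le C\big(1/\log m+m^{-\delta/2}\big)S+C_m\mathcal D.$$

Choose $m$ so that the coefficient of $S$ on the right is at most $1/2$. ∎

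## C Limiting distribution and convergence

For a solution, let $\mathcal E_\infty=\lim_{t\to\infty}\mathcal E(\rho_t)$. Under (H), we also use the virial

$$V_t=\langle|r|^2-\theta\cdot\nabla U_{\xi_t},\rho_t\rangle.$$

It is bounded in $t$, because (H) and (A2) give $|\theta\cdot\nabla U_{\xi_t}|\le C(1+g)$.

### C.1 Intervals of small cost

**Lemma 5.** *Suppose that $D_{k_n}\to0$, and let $f^n_t=\rho_{k_n+t}$. Along a subsequence, $\xi_{k_n}$ converges weakly to some $\xi$ with $Z(\xi)<\infty$ and $\pi_\xi\in\mathcal K$, and $f^n\to\pi_\xi$ in $L^1((0,1)\times\mathbb R^{2d})$. Along this subsequence:*

1. *under (D), $\mathcal E(\pi_\xi)=\mathcal J(\xi)$ and $\sup_{0\le t\le1}\|f^n_t-\pi_\xi\|_1\to0$;*
2. *under (H), $\ \mathcal E_\infty+\frac1q\limsup_n\int_{k_n}^{k_n+1}V_t\,dt\le\mathcal J(\xi)$.*

*Proof.* The residuals are bounded, so we may assume $\xi_{k_n}\rightharpoonup\xi$. By (9), $\xi_{k_n+t}\rightharpoonup\xi$ for every $t\in[0,1]$. The potentials $U_n=U_{\xi_{k_n}}$ converge pointwise to $U_\xi$. They and their gradients are locally bounded, uniformly in $n$.

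Apply Lemmas 1 and 3 with $\sigma_n=e^{-U_n-|r|^2/2}$, on balls of increasing radius. After a diagonal extraction, $(f^n-\sigma_n)/(f^n+\sigma_n)$ converges a.e. to a constant. This constant is not $1$, by Fatou's lemma. So $f^n$ converges a.e. to a multiple of $e^{-U_\xi-|r|^2/2}$.

By Proposition 2, the sequence $f^n$ is tight and uniformly integrable. The convergence therefore holds in $L^1$, and the limit has mass one. Hence the limit is $\pi_\xi$, which lies in $\mathcal K$ by Fatou's lemma.

*Part 1.* Under (D), the bound on $\langle g,\rho_t\rangle$ gives $\int_0^1\psi_{k_n+t}\,dt\to\psi_{\pi_\xi}$. By (9), $\psi_{k_n}$ has the same limit. So $\xi=R'(\psi_{\pi_\xi})$, and both terms in (13) vanish at $\rho=\pi_\xi$.

Let $\pi_n=\pi_{\xi_{k_n}}$. Under (D), $\pi_n\to\pi_\xi$ in $L^1$ by dominated convergence. Define

$$\Delta_n(t)=\int\frac{(f_t^n-\pi_n)^2}{f_t^n+\pi_n}\,dz,$$

which lies between $\frac12\|f^n_t-\pi_n\|_1^2$ and $\|f^n_t-\pi_n\|_1$. Apply Lemma 2 with $\sigma=\pi_n$ and $\Gamma(u)=(u-1)^2/(u+1)$, using cutoffs that are functions of $U_n+|r|^2/2$. This shows that the distributional derivative of $\Delta_n$ has $L^1$ norm at most $CD_{k_n}$. Since $\int_0^1\Delta_n\to0$, the essential supremum of $\Delta_n$ tends to zero. The resulting $L^1$ bound holds for every $t\in[0,1]$, by weak continuity of $\rho_t$.

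*Part 2.* Let $\omega_\xi=\theta\cdot\nabla U_\xi-qU_\xi$. Fenchel's equality $R(\psi_t)=\langle\xi_t,\psi_t\rangle_{\mathcal F}-R^*(\xi_t)$ gives

$$\mathcal E(\rho_t)+\frac{V_t}q=-R^*(\xi_t)+\Big(\frac12+\frac1q\Big)\langle|r|^2,\rho_t\rangle-\frac1q\langle\omega_{\xi_t},\rho_t\rangle+H(\rho_t). \tag{28}$$

We integrate over $[k_n,k_n+1]$ and treat the four terms on the right in turn.

- The function $R^*$ is weakly lower semicontinuous and at least $-R(0)$. By Fatou's lemma, the first term has upper limit at most $-R^*(\xi)$.
- By (19), $|\langle|r|^2,\rho_t\rangle-d|\le C\sqrt{I_t}$. The second term tends to $d/2+d/q$.
- By (H), $|\omega_{\xi_t}|\le\epsilon g+C_\epsilon$ for every $\epsilon>0$, uniformly in $t$. Also $\omega_{\xi_{k_n+t}}\to\omega_\xi$ a.e. The third term tends to $-\langle\omega_\xi,\pi_\xi\rangle/q$.
- For a compact interval $J\subset(0,1)$, Lemma 4 bounds $\int_{\{t\in J,\,f^n>4\}}(f^n)^{1+\delta}$ uniformly in $n$. So $f^n\log^+f^n$ converges in $L^1(J\times\mathbb R^{2d})$. Fatou's lemma applies to $f^n\log^-f^n$. Since $H(\rho_t)$ is bounded, we may let $J$ exhaust $(0,1)$. The fourth term has upper limit at most $H(\pi_\xi)$.

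The function $\theta\cdot\nabla U_\xi$ is $\pi_\xi$-integrable. Integration by parts with cutoffs $\zeta(\theta/n)$ gives $\langle\theta\cdot\nabla U_\xi,\pi_\xi\rangle=d$, that is, $d-\langle\omega_\xi,\pi_\xi\rangle=q\langle U_\xi,\pi_\xi\rangle$. The upper limit of the integrated right side of (28) is therefore at most

$$-R^*(\xi)+\langle U_\xi+|r|^2/2,\pi_\xi\rangle+H(\pi_\xi)=\mathcal J(\xi).$$

Since $\mathcal E(\rho_t)\ge\mathcal E_\infty$, the claim follows. ∎

**Lemma 6.** *If $\tau(\infty)=\infty$, there are integers $k_n$ with $D_{k_n}\to0$. Suppose in addition that (H) holds, and that either $g$ is quadratic, or $\gamma$ is non-increasing and $\rho_0$ has a finite second moment. Then the $k_n$ can be chosen so that $\liminf_n\int_{k_n}^{k_n+1}V_t\,dt\ge0$.*

*Proof.* By (10), $\sum\tau_kD_k<\infty$. By (11), $\sum\tau_k=\infty$. This proves the first claim.

Let $M_t=\frac12\langle|\theta|^2,\rho_t\rangle$, which is finite in both cases. Let $P_t=\langle\theta\cdot r,\rho_t\rangle=\langle\theta\cdot p,\rho_t\rangle$. Itô's formula and Cauchy–Schwarz give

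$$\dot M=P,\qquad\dot P+\gamma P=V,\qquad|P|\le\sqrt{2MI}.$$

*Quadratic $g$.* Here $M_t$ is bounded. For $\chi\in C_c^\infty(0,1)$,

$$\Big|\int_0^1\chi(t)V_{k+t}\,dt\Big|=\Big|\int_0^1\big(\gamma_{k+t}\chi(t)-\chi'(t)\big)P_{k+t}\,dt\Big|\le C_\chi\sqrt{D_k}.$$

Since $V$ is bounded and $\chi$ can approximate $1$ in $L^1$, the integrals $\int_{k_n}^{k_n+1}V$ tend to zero.

*Non-increasing $\gamma$.* Suppose the claim fails. Then there is $\epsilon>0$ such that $D_k\le\epsilon$ implies $\int_k^{k+1}V\le-\epsilon$. Since $V$ and $\gamma$ are bounded, $\int_k^{k+1}V\le-\epsilon+C\int_k^{k+1}I$ for every $k$. Hence

$$\int_0^TV\le C-\epsilon T+C\int_0^TI.$$

By the second mean value theorem, $\int_0^T\gamma\dot M\ge-\gamma_0M_0$. The bound on the kinetic energy gives $\sqrt{M_T}\le C(1+T)$. Hence

$$\int_0^TV\ge P_T-P_0-\gamma_0M_0\ge-C-C(1+T)\sqrt{I_T}.$$

For a.e. $T\ge1$ we conclude that

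$$\epsilon\le\frac CT+\frac CT\int_0^TI+C\sqrt{I_T}. \tag{29}$$

On the other hand, $\liminf_{T\to\infty}T^{-1}\int_0^TI=0$. If not, then $\int_0^T(I-c)\ge-C$ for some $c>0$ and all $T$. The second mean value theorem then gives $\int_0^T\gamma(I-c)\ge-\gamma_0C$. This contradicts $\int\gamma I<\infty=\int\gamma$.

Choose $T_j\to\infty$ along which these averages tend to zero. Then choose $T_j'\in[T_j/2,T_j]$ satisfying (29), with $I_{T'_j}\to0$. The right side of (29) tends to zero along $T_j'$, a contradiction. ∎

### C.2 Proofs of Proposition 4 and Theorem 1

*Sufficiency in Theorem 1.* The assumptions are preserved by a shift of time, so let $t_0=0$. Lemma 6 and part 2 of Lemma 5 give some $\xi$ with

$$\mathcal E^\star\le\mathcal E_\infty\le\mathcal J(\xi)\le\mathcal E^\star. \tag{30}$$

*Proposition 4.* Take $\gamma\equiv1$ and a Gaussian initial law. A solution exists by Proposition 1. Under (H), (30) provides $\xi$ with $\mathcal J(\xi)=\mathcal E^\star$. Under (D), part 1 of Lemma 5 does. For any such $\xi$, (13) gives (14). Applying (14) along a minimizing sequence shows that $\xi$ is unique.

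*Necessity in Theorem 1.* Suppose $\tau(\infty)<\infty$. By (A3), $\min(\gamma_t,1/\gamma_t)\to0$, and $\gamma$ cannot keep jumping between very small and very large values. So either $\int_0^\infty\gamma<\infty$ or $\int_0^\infty1/\gamma<\infty$.

In the first case, (19) gives $\dot{\mathcal H}\ge-2\gamma\mathcal H$. By (20),

$$\mathcal E_\infty\ge\tfrac12\mathcal H_0\,e^{-2\int_0^\infty\gamma}-C.$$

This exceeds $\mathcal E^\star$ for a Gaussian initial law with a large enough mean velocity.

In the second case, choose a Gaussian $\nu$ and a smooth bounded $1$-Lipschitz function $\varphi(\theta)$ with $\langle\varphi,\nu\rangle\ne\langle\varphi,\rho^\star\rangle$. Start from $\nu$ at time $t_0$. Since $\frac d{dt}\langle\varphi,\rho_t\rangle=\langle\nabla\varphi\cdot p,\rho_t\rangle$, (7) gives

$$|\langle\varphi,\rho_t-\nu\rangle|\le\int_{t_0}^t\sqrt{I}\le\Big((\mathcal E(\nu)-\mathcal E^\star)\int_{t_0}^\infty\frac1\gamma\Big)^{1/2}.$$

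For large $t_0$, $\rho_t$ cannot converge to $\rho^\star$. By (14), $\mathcal E_\infty>\mathcal E^\star$. ∎

### C.3 Proof of Theorem 2

The proof of Proposition 4 showed that $\mathcal E(\rho^\star)=\mathcal E^\star$ under (D). Uniqueness follows from (14).

Let $N$ be the set of $k$ with $\sup_{[k,k+1]}\|\rho_t-\rho^\star\|_1>\varepsilon$. In part 1 of Lemma 5, the limit $\pi_\xi$ is a minimizer, so it equals $\rho^\star$. Hence $\inf_{k\in N}D_k>0$. By (10), $\sum_{k\in N}\tau_k<\infty$, and (11) completes the proof. ∎

### C.4 Proof of Theorem 3

Write $\Delta_t=\mathcal E(\rho_t)-\mathcal E^\star$.

*Part 1.* We may assume $\tau(\infty)=\infty$. By (A2), $g$ and $\|\Psi\|$ are $O(1+|\theta|^2)$. By (15), the bound $U_\xi\ge c|\theta|^2-C$ therefore holds uniformly for $\xi$ in a ball around $\xi^\star$. By (H) and (A2), these potentials satisfy (12) with a common $\Lambda$.

By Theorem 1 and (14), there is $k_0$ such that for $k\ge k_0$, the residual $\xi_k$ lies in this ball and $\Delta_k\le1$. From time $k_0$ on, the bounds of Proposition 2 and Lemma 1 depend only on $R,\Psi,g$. So does an upper bound for

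$$\mathrm{KL}(\rho_t\|\pi_{\xi_k})=H(\rho_t)+\langle U_{\xi_k}+|r|^2/2,\rho_t\rangle+\log Z(\xi_k).$$

For $t\in[k,k+1]$, the inequality $\mathcal J(\xi_k)\le\mathcal E^\star$, together with (13) and (A1), gives

$$\Delta_{k+1}\le\mathcal E(\rho_t)-\mathcal J(\xi_k)\le\mathrm{KL}(\rho_t\|\pi_{\xi_k})+\tfrac L2\|\psi_t-\psi_k\|^2.$$

Integrate in $t$, and apply Proposition 3 and (9). This gives $\Delta_{k+1}\le CD_k$. By (10), $(1+c\tau_k)\Delta_{k+1}\le\Delta_k$. Since $\tau_k\le1$, it follows that $\Delta_{k+1}\le e^{-c'\tau_k}\Delta_k$. Iterating and using (11) proves the bound, with exponent $c'/K$.

*Part 2.* Take $\rho_0\propto(1+|z|)^{-2d-6}$, to which Proposition 1 applies. Let $E=U_{\xi^\star}+|r|^2/2+C_0$, with $C_0$ chosen so that $E\ge1+|r|^2/2$. By (15), $E$ is comparable to $1+|z|^2$.

Itô's formula applies to $E(z_t)$ as in Appendix A.1. It shows that $1/E(z_t)$ has drift

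$$\frac{r\cdot\nabla(U_{\xi_t}-U_{\xi^\star})+\gamma_t(|r|^2-d)}{E^2}+\frac{2\gamma_t|r|^2}{E^3}\le\frac{C\|\xi_t-\xi^\star\|+6\gamma_t}{E}.$$

Let $m_t=\exp\int_0^t(C\|\xi_s-\xi^\star\|+6\gamma_s)\,ds$, which tends to infinity. Then $1/(m_tE(z_t))$ is a supermartingale. Markov's inequality, conditionally on $z_0$, gives

$$\rho_t(E\ge m_t)\ge\tfrac12\rho_0(E\ge2m_t^2)\ge c\,m_t^{-6}.$$

In contrast, $\rho^\star(E\ge m_t)\le Ce^{-m_t/2}$. For every set $B$, we have $\mathrm{KL}(\rho_t\|\rho^\star)\ge(\sqrt{\rho_t(B)}-\sqrt{\rho^\star(B)})^2$. By (14), $\Delta_t\ge c\,m_t^{-6}$ for large $t$.

Suppose now that $\Delta_t=o(e^{-A\int_0^t\gamma})$. Since $A\alpha\ge3$, (14) gives $\|\xi_t-\xi^\star\|=O(t^{-3/2})$. So $m_t\le Ce^{6\int_0^t\gamma}$, and $\Delta_t\ge c\,e^{-36\int_0^t\gamma}$ for large $t$. This is a contradiction, because $A\ge36$. ∎

### C.5 Proof of Corollary 1

By (16) with $a=1$, $\mathcal E(\rho)\ge(1-1/\beta)F(\rho)-C/\beta$.

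Choose $\mu$ with $F(\mu)\le\inf F+1/\beta$. Let $\rho$ be the product of $\mu*\mathcal N(0,\beta^{-2}\mathrm{Id})$ in $\theta$ and $\mathcal N(0,\beta^{-1}\mathrm{Id})$ in $r$. By (A2),

$$|g(\theta+v)-g(\theta)|+\|\Psi(\theta+v)-\Psi(\theta)\|\le C|v|\big(\sqrt{1+g(\theta)}+|v|\big).$$

With (A1), this gives $F(\rho)\le F(\mu)+C/\beta$. The kinetic energy of $\rho$ is $d/(2\beta)$, and $H(\rho)\le\frac{3d}2\log\beta$ by Jensen's inequality. Thus $\mathcal E^\star\le\inf F+C\log\beta/\beta$. Combining the two bounds proves the claim. ∎

## D The case of standard networks

*Proof of Proposition 5.* Assumption (A1) follows from the conditions on $\ell$. Since $s$ is Lipschitz and $\mathbb E|x|^2<\infty$, we have $\|D\Psi\|\le C(1+|\theta|)$, which gives (A2).

Write $s=s_0+s_1$, where $s_0$ is positively $1$-homogeneous and has the limiting slopes of $s$. The contribution of $s_0$ to $\Psi$ is $2$-homogeneous, as is $g$. The function $s_1$ is Lipschitz and $s_1'\to0$ at infinity. So its contribution to $\Psi$, and to the derivative $D\Psi(\theta)\theta$ along rays, has norm at most $|b|(\epsilon|a|+C_\epsilon)$ for every $\epsilon>0$. This proves (H) with $q=2$.

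In case 1, $\|\Psi\|\le C|\theta|$, so (15) holds.

In case 2, take a solution with $\gamma\equiv1$. Its second moments are bounded, so $\psi_t(x)$ and $\xi_t=\ell'(\psi_t(x),y)$ are bounded uniformly in $(t,x,y)$. By Theorem 1 and (14), $\xi_t\to\xi^\star$ in $\mathcal F$, so $\xi^\star$ is bounded. We have

$$U_{\xi^\star}(\theta)=\tfrac\lambda2|\theta|^2+b\,\phi(a),\qquad\phi(a)=\mathbb E[\xi^\star\,(a\cdot x)_+],\qquad\nabla\phi(a)=\mathbb E[\xi^\star x\,\mathbf 1_{a\cdot x>0}].$$

The probability that $a\cdot x$ and $a'\cdot x$ have different signs is at most a constant times the angle between $a$ and $a'$. So $\nabla U_{\xi^\star}$ is locally Lipschitz on $\{a\ne0\}$.

The function $U_{\xi^\star}$ is continuous and $2$-homogeneous. It is nonnegative, because $Z(\xi^\star)<\infty$. Suppose that it vanishes at a unit vector $\bar\theta=(\bar a,\bar b)$. Then $\bar a\ne0$ and $\bar\theta$ is a minimizer, so $U_{\xi^\star}(\bar\theta+v)\le C|v|^2$ for small $v$. By homogeneity, $U_{\xi^\star}(\varrho\bar\theta+v)\le C$ for $|v|\le1$ and all large $\varrho$. This set has infinite volume, which contradicts $Z(\xi^\star)<\infty$. Hence $U_{\xi^\star}$ is positive on the unit sphere, and (15) holds. ∎
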